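\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pl}{\Phi_{lsc}}
\newcommand{\dg}{\partial_{lsc}}
\newcommand{\dl}{\partial_{lsc}^{loc}}
\newcommand{\bx}{\bar{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\cco}{\overline{\co}\,}
\title{On the globalization property of quadratically minorized functions in normed spaces}
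\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Syga proved that a $\Pl$-convex function on a Hilbert space has a global $\Pl$-subgradient wherever it has a local one. We determine all normed spaces, and all points in them, for which this is true: it holds at $\bx\neq0$ if and only if $\bx/\|\bx\|$ is a strongly exposed point of the unit ball. At every other nonzero point it fails even for a continuous $\Pl$-convex function with local subgradients everywhere. We also show that a Banach space has the Radon--Nikod\'ym property exactly when every lower semicontinuous quadratically minorized function on it has a $\Pl$-subgradient at some point. This is applied to necessary and sufficient conditions for the minimax equality.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020)} 49J52; 46B20; 46B22; 49K35; 52A01
\end{abstract}

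\section{Introduction}

This paper concerns the passage from local to global subgradient inequalities for nonconvex functions. Its setting is abstract convexity \cite{PR,Rub}, in which the affine minorants of convex analysis are replaced by another class of elementary functions. On a real normed space $X$ we use the class
\begin{equation}\tag{*}
\Pl:=\{\varphi:X\to\R\ :\ \varphi(x)=-a\|x\|^2+\ip{v}{x}+c,\ a\ge0,\ v\in X^*,\ c\in\R\}.
\end{equation}

Rolewicz \cite{Rol} studied the classes with the \emph{globalization property}, for which local subdifferentiability at all points implies global subdifferentiability at all points. Syga \cite[Proposition 3.5]{Syga} obtained a pointwise version for $\Pl$ when $X$ is a Hilbert space, starting from \cite[Lemma 3.7]{BBEM}. In $\R^n$ the corresponding fact for proximal subgradients is \cite[Proposition 8.46(f)]{RW}, and Laude, Ochs and Cremers \cite[Lemma 3.13]{LOC} extended it to Bregman distances. In smooth reflexive spaces, local $\Pl$-subgradients correspond to the generalized proximal subgradients of Bounkhel and Al-Yusof \cite{BA}, which have been studied mostly under uniform convexity and smoothness. Recent applications, such as \cite{BT}, remain in Hilbert spaces.

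These works give sufficient conditions. Our main result, Theorem \ref{main}, gives a necessary and sufficient one, with no assumption of completeness, reflexivity or smoothness:
\begin{quote}
\emph{Every $\Pl$-convex function with a local $\Pl$-subgradient at $\bx\ne0$ has a global one at $\bx$ if and only if $\bx/\|\bx\|$ is a strongly exposed point of the unit ball.}
\end{quote}
It follows that Syga's theorem holds in all locally uniformly rotund spaces, and so in every separable or reflexive Banach space after renorming. It fails at every nonzero point of $c_0$ and $L^1[0,1]$, and for every equivalent norm on $\ell_\infty$. Sufficiency is an adaptation of the known arguments. The work lies in the converse, because $\Pl$-convexity is a real restriction on a counterexample when the sphere has flat parts. We are not aware of an earlier converse.

Globalization is useful only if local subgradients exist. In Hilbert spaces, subgradients exist on a dense subset of the domain \cite[Theorem 4.3]{BS}. Our second result, Theorem \ref{rnp}, identifies the Banach spaces in which they always exist, and those in which they always exist densely. It is known that minimization after small \emph{linear} perturbations characterizes the Radon--Nikod\'ym property \cite{Ste,Las}; see \cite{FR} for perturbations by $\|\cdot-z\|^2$. We show that without this property there is a single function $f$ such that no function $f+a\|\cdot\|^2-v$ has even a local minimum, however large $a$ and $v$ are. As an application we obtain equivalent conditions for the minimax equality, in place of the separate sufficient and necessary conditions of \cite[Theorems 5.2 and 5.4]{Syga}.

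Section 2 contains criteria for $\Pl$-convexity. In Section 3 we prove the globalization theorem, study the existence of subgradients, and compare them with proximal subgradients. Sections 4 and 5 treat the zero subgradient condition and the minimax equality.

\section{$\Pl$-convexity in normed spaces}

Throughout, $X\neq\{0\}$ is a real normed space with closed unit ball $B_X$ and unit sphere $S_X$, and $B(\delta,x)$ is the open ball of radius $\delta$ about $x$. We put $q(x):=\|x\|^2$ and
\[
N(x):=\{w\in B_{X^*}\ :\ \ip{w}{x}=\|x\|\}.
\]
This set is nonempty, convex and weak$^*$ compact, and the convex subdifferential of $q$ at $x$ is $2\|x\|N(x)$. For $w\in N(x)$ let
\begin{equation}\label{D}
\begin{split}
D_{x,w}(y)&:=q(y)-q(x)-2\|x\|\ip{w}{y-x}\\
&=(\|y\|-\|x\|)^2+2\|x\|\big(\|y\|-\ip{w}{y}\big)\ \ge\ (\|y\|-\|x\|)^2 .
\end{split}
\end{equation}
The class $\Pl$ is a convex cone containing $-D_{x,w}$. It is invariant under the substitutions $y\mapsto\lambda y$, $\lambda>0$, so questions about a nonzero point reduce to questions about a unit vector.

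For $f:X\to\bar\R:=\R\cup\{+\infty\}$ let $\dom(f):=\{x:f(x)<+\infty\}$ and $\supp(f):=\{\varphi\in\Pl:\varphi\le f\}$. As in \cite{Syga}, $f$ is called \emph{proper} if both sets are nonempty. A proper lower semicontinuous function is called \emph{l.s.q.m.} (lower semicontinuous quadratically minorized). We call $f$ \emph{$\Pl$-convex at $x$} if $f(x)=\sup\{\varphi(x):\varphi\in\supp(f)\}$, and \emph{$\Pl$-convex} if this holds at every $x\in X$.

\begin{definition}
A point $x\in S_X$ is \emph{denting} if $x\notin\cco(B_X\setminus B(\delta,x))$ for every $\delta>0$. It is \emph{strongly exposed} if there is $w\in N(x)$ such that $u_n\in B_X$ and $\ip{w}{u_n}\to1$ imply $u_n\to x$.
\end{definition}

Strongly exposed points are denting, and denting points are extreme points of $B_X$. The first lemma shows that it suffices to find minorants on thin spherical shells.

\begin{lemma}\label{shell}
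Let $f$ be proper, $x\in X$ and $\eta>0$. If $\psi\in\Pl$ and $\psi(y)\le f(y)$ whenever $|\,\|y\|-\|x\|\,|<\eta$, then there is $\varphi\in\supp(f)$ with $\varphi(x)=\psi(x)$.
\end{lemma}
\begin{proof}
Since $f$ is proper, $\psi-f\le b(1+q)$ for some $b>0$. The ratio $(1+r^2)/(r-\|x\|)^2$ is bounded on $\{r:|r-\|x\||\ge\eta\}$. By \eqref{D}, we can take $\varphi=\psi-tD_{x,w}$ with any $w\in N(x)$ and $t$ large.
\end{proof}

\begin{lemma}\label{comp}
Let $F:[0,\infty)\times X\to\R$. Assume that each $F(\rho,\cdot)$ is convex and continuous, and that $F(\rho,\cdot)\to F(\rho_0,\cdot)$ uniformly on bounded sets whenever $\rho\to\rho_0$. If $f(y):=F(q(y),y)$ is proper, then $f$ is continuous and $\Pl$-convex.
\end{lemma}
\begin{proof}
Fix $x\in X$ and $\varepsilon>0$. We have $|f(y)-F(q(x),y)|<\varepsilon$ whenever $\|y\|$ is close enough to $\|x\|$, which gives continuity at $x$. Take a continuous affine function $\ell\le F(q(x),\cdot)$ with $\ell(x)=f(x)$, and apply Lemma \ref{shell} to $\psi=\ell-\varepsilon$.
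\end{proof}

In Hilbert spaces every l.s.q.m.\ function is $\Pl$-convex \cite[Example 6.2]{Rub}. Related approximation results for locally uniformly rotund norms can be found in \cite{Str,Cep}. The exact condition is the following.

\begin{proposition}\label{dent}
Every l.s.q.m.\ function is $\Pl$-convex at $\bx\in S_X$ if and only if $\bx$ is denting. Consequently, all l.s.q.m.\ functions are $\Pl$-convex if and only if all unit vectors are denting.
\end{proposition}
\begin{proof}
If $\varphi=-aq+\ell$ with $\ell$ continuous and affine, then $\ell-a\le\varphi$ on $B_X$, with equality at $\bx$. Hence
\begin{equation}\label{max}
\varphi(\bx)\le\sup_U\varphi\qquad\text{if }\varphi\in\Pl,\ U\subset B_X,\ \bx\in\cco U .
\end{equation}
So $-\|\cdot-\bx\|$ is not $\Pl$-convex at $\bx$ unless $\bx$ is denting.

Let $\bx$ be denting, let $f$ be l.s.q.m.\ and let $\alpha<f(\bx)$. Since $f>\alpha$ near $\bx$ and $f$ is bounded below on $2B_X$, there is $M>0$ with $f\ge\alpha-M\|\cdot-\bx\|$ on $2B_X$. Fix $\gamma\in(0,1)$. By separation there are $w\in S_{X^*}$ and $c<\ip{w}{\bx}$ such that
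\[
S:=\{u\in B_X:\ip{w}{u}>c\}\subset B(\gamma,\bx).
\]
Choose $z\in B_X$ with $\ip{w}{z}>(1+c)/2$. For $u\in B_X\setminus S$ put $\theta=(1-c)/(2-2\ip{w}{u})\in(0,\frac12]$. Both $z$ and $z+\theta(u-z)$ lie in $S$, so $\theta\|u-z\|<2\gamma$. With $K=4\gamma/(1-c)$ we obtain
\[
\|u-\bx\|\le\gamma+K(1-\ip{w}{u})\qquad\forall\, u\in B_X .
\]
If $|\,\|y\|-1|<\gamma$, this inequality for $u=y/\|y\|$ gives
\[
\|y-\bx\|\le3\gamma+K(\|y\|-\ip{w}{y})\le3\gamma+K\Big(\frac{q(y)+1}{2}-\ip{w}{y}\Big)=:-\psi(y).
\]
Here $\psi\in\Pl$ and $\psi(\bx)>-7\gamma$. Lemma \ref{shell}, applied to $\alpha+M\psi$, yields $\varphi\in\supp(f)$ with $\varphi(\bx)>\alpha-7M\gamma$. Let $\gamma\to0$ and then $\alpha\to f(\bx)$.

At the origin the shells are balls, so Lemma \ref{shell} with constant $\psi$ shows that every l.s.q.m.\ function is $\Pl$-convex there.
\end{proof}

\section{$\Pl$-subdifferential}

\begin{definition}[\cite{Syga}]
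Let $f$ be proper, $\bx\in\dom(f)$ and $\varepsilon\ge0$. The set $\dg^\varepsilon f(\bx)$ consists of the pairs $(a,v)\in[0,\infty)\times X^*$ such that
\[
f(y)-f(\bx)\ge\ip{v}{y-\bx}-a\big(q(y)-q(\bx)\big)-\varepsilon\qquad\forall\, y\in X .
\]
The elements of $\dg f(\bx):=\dg^0f(\bx)$ are the \emph{(global) $\Pl$-subgradients}. If the inequality with $\varepsilon=0$ is required only near $\bx$, we get the set $\dl f(\bx)$ of \emph{local $\Pl$-subgradients}.
\end{definition}

Thus a local subgradient exists at $\bx$ exactly when some $\varphi\in\Pl$ satisfies $\varphi\le f$ near $\bx$ and $\varphi(\bx)=f(\bx)$. The main theorem requires two lemmas. The first produces local subgradients.

\begin{lemma}\label{loc}
Let $f:X\to\R$ be proper and $x\in X$. Each of the following conditions implies $\dl f(x)\ne\emptyset$.
\begin{itemize}
\item[(a)] Near $x$ we have $f\ge g+b(q-q(x))-C(q-q(x))^2$, where $b\in\R$, $C\ge0$, and $g$ is continuous and convex with $g(x)=f(x)$.
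\item[(b)] Near $x$ we have $f=G(q,s)$, where $s$ is continuous and convex, $G(\rho,\sigma)$ is of class $C^2$ near $P=(q(x),s(x))$, $G_{\sigma\sigma}(P)>0$, and either $s$ is affine or $G_\sigma(P)\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) A continuous convex function has a continuous affine minorant which is exact at $x$. The term $b(q-q(x))$ is convex if $b\ge0$ and belongs to $\Pl$ if $b<0$. By \eqref{D}, $(q-q(x))^2\le(2\|x\|+1)^2D_{x,w}$ on $B(1,x)$. So each of the three terms has a local minorant from $\Pl$ which is exact at $x$.

(b) For large $C$ the function $G(\rho,\sigma)+C(\rho-q(x))^2$ has a positive definite Hessian at $P$, so it lies above its tangent plane near $P$. This gives (a) with $b=G_\rho(P)$ and $g=f(x)+G_\sigma(P)(s-s(x))$.
\end{proof}

The second lemma describes the failure of strong exposure for all supporting functionals simultaneously.

\begin{lemma}\label{dich}
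If $\bx\in S_X$ is not strongly exposed, then at least one of the following holds.
\begin{itemize}
\item[(A)] There is $u\in S_X\setminus\{\bx\}$ with $\ip{w}{u}=1$ for all $w\in N(\bx)$.
\item[(B)] There are a sequence $(u_n)$ in $S_X$ without convergent subsequences, and integers $1\le k_n\le n$ with $k_n\to\infty$, such that for every $w\in N(\bx)$ and every integer $k\ge1$ some $n$ satisfies $k_n=k$ and $\ip{w}{u_n}>1-k^{-4}$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $N=N(\bx)$. We claim that for some $\delta\in(0,1]$ the set $U=S_X\setminus B(\delta,\bx)$ satisfies
\begin{equation}\label{supone}
\sup_{u\in U}\ip{w}{u}=1\qquad\forall\, w\in N .
\end{equation}
Otherwise, for every $m\ge1$ there is $w_m\in N$ whose supremum on $S_X\setminus B(1/m,\bx)$ is less than $1$. Put $w=\sum_m2^{-m}w_m\in N$. If $y_n\in B_X$ and $\ip{w}{y_n}\to1$, then $\|y_n\|\to1$ and $\ip{w_m}{y_n/\|y_n\|}\to1$ for every $m$. Hence $y_n\to\bx$, and $\bx$ is strongly exposed. This proves the claim.

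For each $u\in U$ choose $w_u\in N$ minimizing $\ip{\cdot}{u}$ over $N$. We construct nonempty finite sets $E_1,E_2,\ldots\subset U$ by induction. Given $E_1,\dots,E_{k-1}$, let
\[
U_k=\{u\in U\ :\ \ip{w_z}{u}>1-k^{-4}\ \text{ for all }z\in E_1\cup\dots\cup E_{k-1}\}.
\]
For $w\in N$, apply \eqref{supone} to the average of $w$ and these finitely many functionals $w_z$. As all of them have norm one, we find $u\in U_k$ with $\ip{w}{u}>1-k^{-4}$. Thus the weak$^*$ open sets $\{w:\ip{w}{u}>1-k^{-4}\}$, $u\in U_k$, cover $N$. Let $E_k\subset U_k$ index a finite subcover.

List the elements of $E_1$, then those of $E_2$, and so on, as a sequence $(u_n)$, and let $k_n$ be the number of the block containing the $n$-th term. If no subsequence converges, (B) holds. Suppose that a subsequence converges to $u$. Then $u\in U$. By the definition of $U_k$, we have $\ip{w_{u_n}}{u}=1$ for every $n$. Therefore, for all $w\in N$,
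\[
\ip{w}{u_n}\ge\ip{w_{u_n}}{u_n}\ge1-\|u_n-u\| .
\]
Passing to the limit along the subsequence gives (A).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $X$ be a normed space and $\bx\in X\setminus\{0\}$. The following are equivalent.
\begin{itemize}
\item[(i)] The point $\bx/\|\bx\|$ is strongly exposed.
\item[(ii)] There is $w\in N(\bx)$ such that, for every proper $f$ finite at $\bx$ and every $(a,v)\in\dl f(\bx)$,
\[
(a+t,\ v+2t\|\bx\|w)\in\dg f(\bx)\qquad\text{for all sufficiently large }t .
\]
\item[(iii)] Every proper $\Pl$-convex function with a local $\Pl$-subgradient at $\bx$ has a global one at $\bx$.
\item[(iv)] Every continuous $\Pl$-convex function $f:X\to\R$ which has a local $\Pl$-subgradient at each point of $X$, and a local minimum at $\bx$, satisfies $\dg f(\bx)\ne\emptyset$.
\end{itemize}
For $\bx=0$, statements (ii)--(iv) hold in every normed space.
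\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Let $w$ strongly expose $\bx/\|\bx\|$ and put $D=D_{\bx,w}$. For $(a,v)\in\dl f(\bx)$ the function
\[
h(y):=f(y)-f(\bx)-\ip{v}{y-\bx}+a(q(y)-q(\bx))
\]
is nonnegative on some ball $B(\delta,\bx)$. By \eqref{D} and strong exposure, $D(y_n)\to0$ implies $y_n\to\bx$. Hence $m:=\inf\{D(y):\|y-\bx\|=\delta\}>0$. As $D$ is convex and $D(\bx)=0$,
\[
D(y)\ge m\|y-\bx\|/\delta\ge m\qquad\forall\, y\notin B(\delta,\bx).
\]
Since $f$ is proper, $h\ge-b_0-b_1\|\cdot-\bx\|-b_2D$ for some $b_0,b_1,b_2\ge0$. Thus $h+tD\ge0$ on $X$ for all $t\ge b_2+(b_0+b_1\delta)/m$, which is (ii). The same argument works for $\bx=0$, where $D=q$ and $m=\delta^2$.

The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate.

(iv)$\Rightarrow$(i). We may assume that $\|\bx\|=1$. Suppose that $\bx$ is not strongly exposed. We construct a function violating (iv) in each case of Lemma \ref{dich}.

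\medskip\noindent\emph{Case (A).} The vectors $\bx$ and $u$ are linearly independent, so there is $s\in X^*$ with $s(\bx)=0$ and $s(u)=-1$. Define
\[
f(y)=G(q(y),s(y)),\qquad G(\rho,\sigma)=(\rho-1)\sigma+\tfrac14|\rho-1|(1+\sigma^2).
\]
Since $\frac14(1+\sigma^2)-|\sigma|\ge-\frac34$, we have $f\ge-1-q$. By Lemma \ref{comp}, $f$ is continuous and $\Pl$-convex. At points outside $S_X$ it has local subgradients by Lemma \ref{loc}(b). If $x\in S_X$, then $f(x)=0$ and
\[
f(y)\ge s(x)(q(y)-1)\qquad\text{whenever }|s(y-x)|\le\tfrac14,
\]
so Lemma \ref{loc}(a) applies. The same inequality shows that $\bx$ is a local minimizer.

Suppose that $\varphi=-aq+v+c\in\supp(f)$ and $\varphi(\bx)=0$. Put $e=u-\bx$. By (A), the directional derivatives $q'(\bx;\pm e)=2\max_{w\in N(\bx)}\ip{w}{\pm e}$ vanish. Hence $q(\bx+\tau e)-1$ and $f(\bx+\tau e)$ are $o(\tau)$ as $\tau\to0$ from either side, and so $\ip{v}{e}=0$. Consequently $\varphi(\lambda u)=\varphi(\lambda\bx)=:p(\lambda)$, where $p$ is a polynomial with $p(1)=0$. Now
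\begin{align*}
p(\lambda)&\le f(\lambda\bx)=\tfrac14(1-\lambda^2)&&\text{for }0<\lambda<1,\\
p(\lambda)&\le f(\lambda u)=(\lambda^2-1)\big(\tfrac14(1+\lambda^2)-\lambda\big)&&\text{for }\lambda>1 .
\end{align*}
The first line gives $p'(1)\ge-\frac12$ and the second gives $p'(1)\le-1$, a contradiction.

\medskip\noindent\emph{Case (B).} We move the points $u_n$ to different spheres. Let $r_n=1+n^{-2}$, and choose pairwise disjoint compact intervals $I_n\subset(1,\infty)$ with $r_n^2$ in the interior of $I_n$. These intervals accumulate only at $1$, and consecutive ones are separated by gaps. Choose $C^2$ functions $\beta_n:\R\to[0,1]$ vanishing outside $I_n$, with $\beta_n(r_n^2)=1$. Define
\[
f(y)=F(q(y),y),\qquad F(\rho,y)=\sum_{n=1}^\infty\frac{\beta_n(\rho)}{k_n}\Big(\|y-r_nu_n\|^2-\frac1{k_n^2}\Big).
\]
For each $\rho$ at most one term is nonzero. As $k_n\to\infty$, the series converges uniformly in $\rho$ and in $y$ from any bounded set. Also $f\ge-1$. By Lemma \ref{comp}, $f$ is continuous and $\Pl$-convex.

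We check that local subgradients exist everywhere. Near a point $x\notin S_X$, the function $f$ equals a single term of the series, say the $n$-th. If $\beta_n(q(x))>0$, we use Lemma \ref{loc}(b) with $s=\|\cdot-r_nu_n\|$. If $\beta_n(q(x))=0$, then $\beta_n'(q(x))=0$ and $f(x)=0$. In that case $f\ge-\beta_n(q)\ge-C(q-q(x))^2$ near $x$, and we use Lemma \ref{loc}(a).

Now let $x\in S_X$, so that $f(x)=0$. Suppose that $y_i\to x$ and $f(y_i)<0$. Then there are indices $n_i$ with $q(y_i)\in I_{n_i}$ and $\|y_i-r_{n_i}u_{n_i}\|<1/k_{n_i}$. Since $q(y_i)\to1$, we have $n_i\to\infty$. Thus $u_{n_i}\to x$, which (B) excludes. So every point of $S_X$, including $\bx$, is a local minimizer of $f$.

Finally, suppose that $(a,v)\in\dg f(\bx)$, and let $e\in X$. Because of the gaps, the intermediate value theorem gives arbitrarily small $\tau>0$ with $q(\bx+\tau e)\notin\bigcup_nI_n$. For these $\tau$ we have $f(\bx+\tau e)=0$, and the subgradient inequality yields $\ip{v}{e}\le aq'(\bx;e)$. As $e$ is arbitrary, $v=2aw$ for some $w\in N(\bx)$. This means that $f\ge-aD_{\bx,w}$. Given $k$, choose $n$ as in (B) for this $w$. Since $n\ge k$ and $r_n\le2$,
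\[
k^{-3}=-f(r_nu_n)\le a\big((r_n-1)^2+2r_n(1-\ip{w}{u_n})\big)\le5ak^{-4}.
\]
This is false for $k>5a$.
\end{proof}

In a Hilbert space $\|\bx\|w=\bx$, and (ii) becomes the formula of \cite[Proposition 3.5]{Syga}. By (iii) and (iv), the pointwise globalization property of \cite{Syga} and the everywhere version of \cite{Rol} coincide for $\Pl$-convex functions, so we need not distinguish them. Recall that a norm is \emph{locally uniformly rotund} (LUR) if $x,u_n\in S_X$ and $\|x+u_n\|\to2$ imply $u_n\to x$.

\begin{corollary}\label{cor}
The $\Pl$-convex functions on $X$ have the globalization property if and only if every unit vector is strongly exposed. In particular:
\begin{itemize}
\item[(a)] the property holds for every LUR norm;
\item[(b)] in finite dimensions it is equivalent to strict convexity of the norm;
\item[(c)] a Banach space has an equivalent norm with this property if and only if it has an equivalent LUR norm.
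\end{itemize}
\end{corollary}
\begin{proof}
The first assertion is Theorem \ref{main}. For (a), note that $w\in N(x)$, $x,u_n\in S_X$ and $\ip{w}{u_n}\to1$ imply $\|x+u_n\|\to2$. For (b), strongly exposed points are extreme, and strictly convex norms in finite dimensions are LUR. Part (c) follows from (a) and Troyanski's theorem \cite{Tro}: a Banach space whose unit vectors are all denting has an equivalent LUR norm.
\end{proof}

Separable and reflexive Banach spaces have equivalent LUR norms, while $\ell_\infty$ has none \cite{DGZ}. The unit balls of $c_0$ and $L^1[0,1]$ have no extreme points. This gives the examples listed in the Introduction.

Proposition \ref{dent} and Corollary \ref{cor} describe different classes of spaces. In the next example every l.s.q.m.\ function is $\Pl$-convex, yet globalization fails.

\begin{example}
Equip $\ell_1$ with the equivalent norm given by
\[
\|x\|^2=\|x\|_1^2+\|Tx\|_2^2,\qquad Tx=\big(2^{-n}(x_n-3^{1-n}x_1)\big)_{n\ge2}.
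\]
The kernel of $T$ is spanned by the unit vector $\bx=(2\cdot3^{-n})_{n\ge1}$. All partial derivatives of $q$ at $\bx$ equal $2$, so $N(\bx)=\{(1,1,\dots)\}$. The standard basis vectors satisfy $\|e_n\|\to1$, and hence $\bx$ is not strongly exposed.

The norm is strictly convex. Indeed, suppose that $[x,y]\subset S_X$ and $x\ne y$. Both convex summands of $q$ are affine on $[x,y]$. So $x-y$ is a nonzero multiple of $\bx$, and $\|\cdot\|_1$ is constant on $[x,y]$. A functional $\sigma\in B_{\ell_\infty}$ which norms the midpoint for $\|\cdot\|_1$ then norms both $x$ and $y$. Since $x_n\neq y_n$ for every $n$, all $\sigma_n$ equal $\pm1$, and $\sum_n\sigma_n\bx_n=0$. This is impossible, because $\bx_1>\sum_{n\ge2}\bx_n$.

If a net $(x_\alpha)$ in $B_X$ converges weakly to $x\in S_X$, weak lower semicontinuity of both summands gives $\|x_\alpha\|_1\to\|x\|_1$. Together with coordinatewise convergence, this implies norm convergence. By \cite{LLT}, an extreme point of the unit ball of a Banach space at which the relative weak and norm topologies agree is denting. Thus all unit vectors are denting.
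\end{example}

\subsection{$\Pl$-subdifferentiability}

In this subsection $X$ is a Banach space. A \emph{slice} of a nonempty bounded set $C$ is a set $\{z\in C:\ip{w}{z}>\sup_Cw-\beta\}$ with $w\in X^*$ and $\beta>0$. The space has the \emph{Radon--Nikod\'ym property} (RNP) if every nonempty closed bounded convex set has slices of arbitrarily small diameter. We use Stegall's variational principle \cite{Ste} in the following form \cite[Section 5]{Phe}: if $X$ has the RNP, $h:X\to\bar\R$ is lower semicontinuous and not identically $+\infty$, and $h\ge c\|\cdot\|-c'$ with $c>0$, then there are $v\in X^*$ of arbitrarily small norm such that $h-v$ attains its minimum.

The next lemma is due to Huff and Morris \cite{HM}. We include a proof of the form we need.

\begin{lemma}\label{bush}
If $X$ fails the RNP, there are $\delta>0$ and nonempty finite sets $T_0,T_1,\ldots\subset B_X$ such that $T_n\subset\co T_{n+1}$ and $\dist(T_n,T_m)\ge\delta$ for $n\ne m$.
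\end{lemma}
\begin{proof}
Take a nonempty closed convex set $K\subset\frac12B_X$ and $\delta\in(0,\frac15]$ such that all slices of $K$ have diameter at least $5\delta$. Every $C$ with $\cco C=K$ has the same property. To see this, let $S$ be the slice of $C$ given by $w$ and $\beta$, and let $0<\eta<1$. A convex combination $z$ of points of $C$ with $\ip{w}{z}>\sup_Cw-\eta\beta$ gives weight less than $\eta$ to $C\setminus S$, so $\dist(z,\co S)\le\eta$. Such points are dense in a slice of $K$, whence $5\delta\le\diam S+2\eta$. Now let $\eta\to0$.

In particular no slice of $C$ lies in a ball of radius $2\delta$. By separation, removing such a ball from $C$ does not change its closed convex hull. By induction, $K_E:=K\setminus\bigcup_{x\in E}B(2\delta,x)$ satisfies $\cco K_E=K$ for every finite set $E$. Therefore
\[
V:=K+B(\delta,0)=\co\big(K_E+B(\delta,0)\big)\subset B_X .
\]
Start with a singleton $T_0\subset V$. Given $T_0,\dots,T_n\subset V$, let $E$ be their union, and choose a finite set $T_{n+1}\subset K_E+B(\delta,0)$ with $T_n\subset\co T_{n+1}$.
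\end{proof}

A function whose domain is $\bigcup_nT_n$ has local subgradients throughout its domain, since that set is discrete. To remove them we repeat the set at infinitely many scales, as in the classical constructions of nowhere differentiable functions. The $k$-th scale rules out the quadratic coefficients $a\le k$.

\begin{proposition}\label{nowhere}
If $X$ fails the RNP, there are a nonempty closed set $Z\subset B_X$ and a bounded continuous function on $Z$ whose extension $f$ by $+\infty$ satisfies $\dl f(x)=\emptyset$ for all $x\in Z$.
\end{proposition}
\begin{proof}
Let $A=\bigcup_nT_n$, with $T_n$ from Lemma \ref{bush}. Every Cauchy sequence in $A$ is eventually constant. For $z\in T_n$ put
\[
b(z)=2^{-n},\qquad d(z)=\min\{1,\dist(z,A\setminus\{z\})\}>0 .
\]
To a sequence $\tau=(z_k)_{k\ge1}$ in $A$ we assign the numbers $\rho_k=\rho_k(\tau)$ defined by
\[
\rho_1=\tfrac12,\qquad\rho_{k+1}=8^{-k}\rho_k\,b(z_k)\,d(z_k),
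\]
and, with $x_0(\tau)=0$,
\[
x_k(\tau)=\sum_{i=1}^k\rho_iz_i,\qquad
g_k(\tau)=\sum_{i=1}^k\Big(\rho_ib(z_i)-i\big[q(x_i(\tau))-q(x_{i-1}(\tau))\big]\Big).
\]
Note that $\rho_k$ depends only on $z_1,\dots,z_{k-1}$, and that $\rho_{k+1}\le\rho_k/8$. All $x_k(\tau)$ lie in $B_X$, where $q$ is $2$-Lipschitz, so the $i$-th summand of $g_k$ has absolute value at most $3i\rho_i$. Hence the limits $x(\tau)=\lim_kx_k(\tau)$ and $g(\tau)=\lim_kg_k(\tau)$ exist, $g$ is bounded, and
\begin{equation}\label{tails}
\|x(\tau)-x_k(\tau)\|\le2\rho_{k+1},\qquad|g(\tau)-g_k(\tau)|\le4(k+1)\rho_{k+1}.
\end{equation}

If $\tau$ and $\tau'$ first differ at place $k$, then $\rho_{k+1}(\tau)$ and $\rho_{k+1}(\tau')$ are at most $\rho_k\|z_k-z_k'\|/8$. So
\begin{equation}\label{sep}
\|x(\tau)-x(\tau')\|\ge\tfrac12\rho_k\|z_k-z_k'\| .
\end{equation}
Thus $\tau\mapsto x(\tau)$ is injective. Let $Z$ be its range, and put $f(x(\tau))=g(\tau)$. If $x(\tau^m)$ converges in $X$, then \eqref{sep} shows, by induction on $k$, that the $k$-th entries of $\tau^m$ form a Cauchy sequence and so are eventually constant. Let $\tau$ be the sequence of their eventual values. By \eqref{tails}, $x(\tau^m)\to x(\tau)$ and $g(\tau^m)\to g(\tau)$. Hence $Z$ is closed and $f$ is continuous on $Z$.

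Fix $\tau$, $a\ge0$ and $v\in X^*$. We show that $x(\tau)$ is not a local minimizer of $H:=f+aq-v$. Take a positive integer $k\ge a$. Write $z_k$ as a convex combination $\sum_j\lambda_js_j$ of points $s_j\in A$ with $b(s_j)=b(z_k)/2$. Let $\tau_j$ be $\tau$ with its $k$-th entry replaced by $s_j$. Then
\[
\sum_j\lambda_jx_k(\tau_j)=x_k(\tau),\qquad\|x(\tau_j)-x(\tau)\|\le4\rho_k .
\]
Put $H_k(\sigma)=g_k(\sigma)+aq(x_k(\sigma))-\ip{v}{x_k(\sigma)}$. By convexity of $q$,
\begin{align*}
\sum_j\lambda_jH_k(\tau_j)-H_k(\tau)
&=-\tfrac12\rho_kb(z_k)-(k-a)\Big(\sum_j\lambda_jq(x_k(\tau_j))-q(x_k(\tau))\Big)\\
&\le-\tfrac12\rho_kb(z_k).
\end{align*}
For $\sigma=\tau$ and for $\sigma=\tau_j$, the estimates \eqref{tails} give
\[
|H(x(\sigma))-H_k(\sigma)|\le\big(4(k+1)+4a+2\|v\|\big)8^{-k}\rho_kb(z_k).
\]
For all large $k$ this is less than $\frac14\rho_kb(z_k)$, and then $H(x(\tau_j))<H(x(\tau))$ for some $j$. Since $\rho_k\to0$, the proof is complete.
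\end{proof}

\begin{theorem}\label{rnp}
For a Banach space $X$ the following are equivalent:
\begin{itemize}
\item[(i)] $X$ has the RNP;
\item[(ii)] every l.s.q.m.\ function has a global $\Pl$-subgradient at some point;
\item[(iii)] every l.s.q.m.\ function has a local $\Pl$-subgradient at some point.
\end{itemize}
Moreover, every l.s.q.m.\ function has global $\Pl$-subgradients on a dense subset of its domain if and only if $X$ has the RNP and all unit vectors are denting.
\end{theorem}
\begin{proof}
For (i)$\Rightarrow$(ii), apply Stegall's principle to $f-\varphi+q$, where $\varphi\in\supp(f)$. The implication (ii)$\Rightarrow$(iii) is trivial, and (iii)$\Rightarrow$(i) follows from Proposition \ref{nowhere}.

Assume that $X$ has the RNP and all unit vectors are denting. Let $f$ be l.s.q.m., $\bx\in\dom(f)$ and $\varepsilon>0$. Proposition \ref{dent}, applied to $f-\|\cdot-\bx\|$, gives $\varphi\in\Pl$ such that $h:=f-\varphi$ satisfies $h\ge\|\cdot-\bx\|$ and $h(\bx)<\varepsilon$. Choose $v$ with $\|v\|\le\frac12$ such that $h-v$ attains its minimum, say at $x$. Then $\dg f(x)\ne\emptyset$ and
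\[
\tfrac12\|x-\bx\|\le h(x)-\ip{v}{x-\bx}\le h(\bx)<\varepsilon .
\]
Conversely, density implies (ii), and hence the RNP. Suppose that some $\bx\in S_X$ lies in $\cco U$, where $U=B_X\setminus B(\delta,\bx)$. Let $f$ equal $0$ at $\bx$, $-1$ on $U$, and $+\infty$ elsewhere. Then $f$ is l.s.q.m., $\bx$ is isolated in $\dom(f)$, and $\dg f(\bx)=\emptyset$ by \eqref{max}.
\end{proof}

When all unit vectors are denting, the function of Proposition \ref{nowhere} is $\Pl$-convex. For instance, $c_0$ with an equivalent LUR norm has the globalization property, but carries a proper $\Pl$-convex function with no $\Pl$-subgradient at all.

\subsection{Proximal subdifferential}

We write $v\in\partial_Pf(x)$ if $f(y)\ge f(x)+\ip{v}{y-x}-C\|y-x\|^2$ for some $C\ge0$ and all $y$ near $x$. The proof of globalization in \cite{Syga} passes to this inequality by completing the square. It also shows that the two kinds of subdifferentiability agree in Hilbert spaces \cite[Proposition 3.12]{Syga}. Unlike globalization, this equivalence does not extend beyond spaces isomorphic to Hilbert spaces. Characterizations of Hilbert spaces in the same spirit appear in \cite{Fab}.

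\begin{proposition}
Let $X$ be a Banach space. Assume that $\dg f(x)\ne\emptyset\Leftrightarrow\partial_Pf(x)\ne\emptyset$ for every proper $\Pl$-convex $f$ and every $x\in\dom(f)$. Then $X$ is isomorphic to a Hilbert space.
\end{proposition}
\begin{proof}
At a local minimizer $0$ is a proximal subgradient, so Theorem \ref{main}(iv) holds at every point. Hence all unit vectors are denting, and all l.s.q.m.\ functions are $\Pl$-convex.

Fix $x$ and put $\Delta(x,h)=q(x+h)+q(x-h)-2q(x)$. By assumption, $-\|\cdot-x\|^2$ has a global $\Pl$-subgradient $(a,v)$ at $x$. Adding the subgradient inequalities at $x\pm h$ gives $a\Delta(x,h)\ge2\|h\|^2$. Likewise $-q$ has a proximal subgradient at $x$, so $\Delta(x,h)\le C\|h\|^2$ for small $h$. As $\Delta(x,h)\le4\|x\|\|h\|+2\|h\|^2$, this holds for all $h$ after enlarging $C$. Thus the closed sets
\[
M_n=\{x\ :\ \|h\|^2/n\le\Delta(x,h)\le n\|h\|^2\ \ \forall\, h\in X\}
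\]
cover $X$. By Baire's theorem some $M_n$ contains a ball $B(\eta,x_0)$.

Let $\sum_{i=1}^m\|h_i\|<\eta$ and $S_k=\sum_{i\le k}\epsilon_ih_i$, where the $\epsilon_i$ are independent symmetric signs. Then
\[
\mathbb{E}\,\Delta(x_0,S_m)=2\big(\mathbb{E}\,q(x_0+S_m)-q(x_0)\big)=\sum_{k=1}^m\mathbb{E}\,\Delta(x_0+S_{k-1},h_k).
\]
It follows that $n^{-2}\sum_i\|h_i\|^2\le\mathbb{E}\|S_m\|^2\le n^2\sum_i\|h_i\|^2$. By homogeneity this holds for all $h_i$, so $X$ has type $2$ and cotype $2$. Such a space is isomorphic to a Hilbert space \cite{Kwa}.
\end{proof}

\section{Zero subgradient condition}

We recall a condition from \cite{Syga} and introduce a version of it which uses only exact subgradients. For a proper function $f$ let
\[
\mathcal{T}(f):=\big\{\big(a,\,v,\,f(x)+aq(x)-\ip{v}{x}\big)\ :\ x\in\dom(f),\ (a,v)\in\dg f(x)\big\}.
\]
These are the coefficients $(a,v,c)$ of the elements of $\supp(f)$ which touch $f$.

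\begin{definition}
Let $f,g$ be proper. They satisfy the \emph{zero subgradient condition} $ZS(\varepsilon,\bx)$ at $\bx\in\dom(f)\cap\dom(g)$ if
\[
(0,0)\in\co\big(\dg^\varepsilon f(\bx)\cup\dg^\varepsilon g(\bx)\big).
\]
They satisfy the \emph{limiting zero subgradient condition} $LZS(\beta)$ if $(0,0,c)$ belongs to the norm closed convex hull of $\mathcal{T}(f)\cup\mathcal{T}(g)$ for some $c\ge\beta$.
\end{definition}

\begin{proposition}\label{zs}
Let $f,g$ be proper functions with the same domain, and let $\beta\in\R$.
\begin{itemize}
\item[(a)] If $ZS(\varepsilon,\bx)$ holds and $f(\bx),g(\bx)\ge\beta$, then $\lambda f+(1-\lambda)g\ge\beta-\varepsilon$ on $\dom(f)$ for some $\lambda\in[0,1]$. If $LZS(\beta)$ holds, the same is true with $\varepsilon=0$.
\item[(b)] Let $f\ge\beta$. For every $\varepsilon>0$ the pair $f,f$ satisfies $ZS(\varepsilon,\bx)$ at some $\bx$. If $f$ is l.s.q.m.\ and $X$ is a Banach space with the RNP, this pair also satisfies $LZS(\beta)$.
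\end{itemize}
\end{proposition}
\begin{proof}
(a) For the first claim, take the corresponding convex combination of the subgradient inequalities. Under $LZS(\beta)$ there are $\lambda_n\in[0,1]$ and $(a_n,v_n,c_n)\to(0,0,c)$ such that $\lambda_nf+(1-\lambda_n)g\ge-a_nq+v_n+c_n$ on $\dom(f)$. Pass to the pointwise limit along a subsequence on which $\lambda_n$ converges.

(b) Let $m=\inf f\ge\beta$. If $f(\bx)\le m+\varepsilon$, then $(0,0)\in\dg^\varepsilon f(\bx)$. Under the additional assumptions, Stegall's principle gives $v_n$ with $\|v_n\|\le1/n$ such that $f+q/n-v_n$ attains its minimum $c_n$. Thus $(1/n,v_n,c_n)\in\mathcal{T}(f)$. We have $c_n\ge m-1/(4n)$, and $\limsup_nc_n\le f(x)$ for every $x$. Hence these triples converge to $(0,0,m)$.
\end{proof}

\section{Minimax theorem}

Let $Y$ be a real vector space. We call $L:X\times Y\to\bar\R$ \emph{admissible} if every $L(\cdot,y)$ is l.s.q.m.\ and every $L(x,\cdot)$ is concave. The domain of $L(\cdot,y)$ then does not depend on $y$, because $2L(x,y)\ge L(x,y')+L(x,2y-y')$. Put $\mu:=\inf_{x}\sup_{y}L(x,y)$.

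\begin{theorem}
For an admissible function $L$ consider the following statements.
\begin{itemize}
\item[(i)] $\sup_{y\in Y}\inf_{x\in X}L(x,y)=\inf_{x\in X}\sup_{y\in Y}L(x,y)$.
\item[(ii)] For all real $\beta<\mu$ and $\varepsilon>0$ there are $y_1,y_2\in Y$ and $\bx\in X$ such that $L(\bx,y_1),L(\bx,y_2)\ge\beta$ and the functions $L(\cdot,y_1),L(\cdot,y_2)$ satisfy $ZS(\varepsilon,\bx)$.
\item[(iii)] For all real $\beta<\mu$ there are $y_1,y_2\in Y$ such that $L(\cdot,y_1),L(\cdot,y_2)$ satisfy $LZS(\beta)$.
\end{itemize}
In every normed space, (iii)$\Rightarrow$(i)$\Leftrightarrow$(ii). In a Banach space $X$, the three statements are equivalent for all admissible $L$ if and only if $X$ has the RNP.
\end{theorem}
\begin{proof}
Under (ii) or (iii), Proposition \ref{zs}(a) and concavity give, for all $\beta<\mu$ and $\varepsilon>0$, a point $y=\lambda y_1+(1-\lambda)y_2$ with $L(\cdot,y)\ge\beta-\varepsilon$. Hence $\sup_y\inf_xL\ge\mu$, and the reverse inequality always holds.

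Under (i), for every $\beta<\mu$ there is $y$ with $L(\cdot,y)\ge\beta$. Proposition \ref{zs}(b) with $y_1=y_2=y$ gives (ii), and it gives (iii) if $X$ has the RNP.

If $X$ fails the RNP, let $L(x,y)=f(x)$ with $f$ from Proposition \ref{nowhere}. Then (i) holds with $\mu$ finite, but $\mathcal{T}(f)=\emptyset$, so (iii) fails.
\end{proof}

For Hilbert spaces, (ii)$\Rightarrow$(i) is \cite[Theorem 5.2]{Syga}. The elementary converse is close to \cite[Theorem 6.5]{BS}, and a necessary condition with exact subgradients on bounded subsets of a Hilbert space is given in \cite[Theorem 6.3]{BS}. The necessary condition of \cite[Theorem 5.4]{Syga} imposes no lower bound on the values $L(\bx,y_i)$, and it is not sufficient. To see this, take $X=Y=\R$, and let $L(x,y)=xy-y^2/2$ for $x=\pm1$ and $L(x,y)=+\infty$ otherwise. Then $ZS(0,1)$ holds with $y_1=y_2=0$, while the two sides of (i) equal $0$ and $\frac12$.

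\end{document}
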